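# Affine-Invariant Dictionaries with Optimal Approximation Error and Minimal Pseudodimension

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sums of $n$ ridge functions approximate $r$-smooth functions of $d$ variables at the rate $n^{-r/(d-1)}$. The activation functions known to attain this rate give infinite VC dimension with a bounded number of terms. We ask whether this is unavoidable, and show that it is not. There is a monotone sigmoid, of any prescribed finite smoothness, which attains the rate and whose $n$-term expansions, with unrestricted parameters, have pseudodimension of order $n^{d/(d-1)}$. No smaller order is compatible with this error. More generally, for functions of $\ell$ variables and every $a>1$ with $a(d-\ell)\le d$, we construct an affine-invariant dictionary with pseudodimension of exact order $n^a$ and approximation error of exact order $n^{-ar/d}$. The upper limit on $a$ cannot be relaxed.**

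***Index Terms*—Affine invariance, approximation error, dictionaries, pseudodimension, ridge functions.**

## I. Introduction

The pseudodimension of a class of functions controls the amount of data needed to learn with it. It also limits what the class can approximate: Maiorov and Ratsaby [15] proved that a class of pseudodimension $N$ has error at least $cN^{-r/d}$ on the Sobolev ball of smoothness $r$ in $d$ variables.

Maiorov and Meir [13] developed this connection for the classes

$$H_n^\ell(\phi)=\Big\{x\mapsto\sum_{k=1}^n c_k\phi(A_kx+b_k):\ A_k\in\mathbb R^{\ell\times d},\ b_k\in\mathbb R^\ell,\ c_k\in\mathbb R\Big\},$$

generated by a single function $\phi$ on $\mathbb R^\ell$. For rational, exponential, and spline functions they obtained the lower bound $c(n\log n)^{-r/d}$. This nearly matches the upper bound $Cn^{-r/d}$ available for many smooth $\phi$ [16].

Other choices of $\phi$ do much better. For $\ell=1$ the best possible rate is $n^{-r/(d-1)}$ [12], and Maiorov and Pinkus [14] constructed a sigmoid attaining it. Geuchen *et al.* [6] extended both results to $\ell<d$, where the rate is $n^{-r/(d-\ell)}$. Such constructions store a dense sequence of functions inside $\phi$. As pointed out in [13], three terms with the function of [14] already give infinite Vapnik–Chervonenkis (VC) dimension, and for this reason that function is set aside there as unsuitable for learning. The same difficulty arises for superexpressive activations in deeper networks [19], where recent statistical guarantees rely on bounding the parameters [11]. Polynomial bounds without parameter restrictions are known for Pfaffian activations [9]. To our knowledge, however, no $\phi$ was known to improve on $n^{-r/d}$ by a power of $n$ while keeping the pseudodimension finite.

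This raises the following question. *Must an affine-invariant dictionary give up learnability in order to beat the rate $n^{-r/d}$? If not, how much pseudodimension does each better rate require?*

We determine the answer up to constant factors. Every rate $n^{-ar/d}$, $a>1$, which the ridge lower bound permits is attained with pseudodimension of order $n^a$, the least order allowed by [15]. This includes the rate of [14]. For $\ell=d$ all exponents $a>1$ occur. Moreover, $\phi$ may be an arbitrarily small perturbation of one of the splines covered by [13].

The device of storing polynomials in $\phi$ comes from [14]. The new task is to make them inaccessible to short expansions. We split each polynomial into masked shares, in the spirit of secret sharing [17], and show that generic masks keep the shares from increasing the pseudodimension. The proof borrows the counting of sign matrices from [1] and color coding from [2]. Genericity as a source of finiteness appears, in qualitative form, in [10].

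The letters $c,C$ denote positive constants which may depend on the fixed data of a statement, but not on $n$, $m$, or the indices $j,\nu$ used below. The symbol $\asymp$ denotes two-sided bounds with such constants.

## II. Preliminaries

Put $\operatorname{sgn}u=1$ for $u>0$ and $\operatorname{sgn}u=-1$ otherwise.

*Definition 1 (Pseudodimension):* For a class $H$ of functions on $\mathbb R^d$, $\operatorname{Pdim}(H)$ is the supremum of those $m$ for which there are $x_i\in\mathbb R^d$ and $y_i\in\mathbb R$ such that $(\operatorname{sgn}(h(x_i)-y_i))_{i=1}^m$, $h\in H$, takes all $2^m$ values.

*Definition 2 (Approximation Error):* Let $I^d=[0,1]^d$. For an integer $r\ge1$, let $W_p^{r,d}$ consist of the functions whose derivatives of order at most $r$ have $L_p(I^d)$ norm at most one. We write

$$\operatorname{dist}(W_p^{r,d},H,L_q)=\sup_{f\in W_p^{r,d}}\ \inf_{h\in H}\|f-h\|_{L_q(I^d)}.$$

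Throughout, $1\le q\le p\le\infty$. The polynomials of total degree at most $K$ in $d$ variables form the space $\mathcal P_K^d$. A *spline* is a continuous function which is polynomial on each of the boxes cut out by finitely many axis-parallel hyperplanes.

We begin with the two known obstructions.

*Lemma 2.1 ([15, Theorem 1]):* If $H$ consists of measurable functions and $\operatorname{Pdim}(H)\le N$, $N\geq1$, then $\operatorname{dist}(W_p^{r,d},H,L_q)\ge cN^{-r/d}$.

*Lemma 2.2 ([6, Theorem 1.1]):* If $\ell<d$ and $\phi$ is continuous, then $\operatorname{dist}(W_p^{r,d},H_n^\ell(\phi),L_q)\ge cn^{-r/(d-\ell)}$.

The latter is stated in [6] for a ball. It passes to the cube by Sobolev extension from an inscribed ball. We also need the counting bounds of Warren and Sauer.

*Lemma 2.3 ([18], [7]):* Any $M$ real polynomials of degree at most $\Delta\ge1$ in $W$ variables take at most $(22M\Delta)^W$ sign vectors, zero being counted as a separate sign.

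*Lemma 2.4 (see [3, Ch. 3]):* A subset of $\{-1,1\}^m$ with more than $(m+1)^Q$ elements takes all $2^Q$ values on some $Q$ coordinates.

The next lemma supplies the polynomials to be stored. Here $\mathbb RZ$ denotes the set of scalar multiples of elements of $Z$.

*Lemma 2.5:* Let $K_\nu\to\infty$ be nonnegative integers. There are sets $Z_\nu\subset\mathcal P^d_{K_\nu}$ with $|Z_\nu|\le\nu2^{K_\nu^d}$ such that, for every $r,p$ and all sufficiently large $\nu$,

$$\operatorname{dist}(W_p^{r,d},\mathbb RZ_\nu,L_p)\le CK_\nu^{-r}.$$

*Proof:* Enumerate the triples $(r,p_1,p_2)$ with $p_1\le p_2$ rational or infinite and $1/p_1-1/p_2<r/d$. By the entropy theorem of Birman and Solomyak [4], $W^{r,d}_{p_1}$ is covered by $2^m$ balls of $L_{p_2}$ of radius $Cm^{-r/d}$. Hence, for $K\geq1$, the set $W_{p_1}^{r,d}\cap\mathcal P_K^d$ contains a $CK^{-r}$-net of itself with at most $2^{K^d}$ elements. Let $Z_\nu$ be the union of these nets, with $K=K_\nu$, over the first $\nu$ triples. If $K_\nu=0$, put $Z_\nu=\{0\}$.

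Every $f\in W_p^{r,d}$ has an approximant $P\in\mathcal P_K^d\cap CW_p^{r,d}$ with $\|f-P\|_{L_p}\le CK^{-r}$. To obtain this form of Jackson's theorem, extend $f$ with support in $[-1,2]^d$, substitute $x_i=3\cos y_i$, and take de la Vallée Poussin means. Now choose a triple with $p_1\le p\le p_2$ and approximate $P/C$ from its net. □

The construction proceeds as follows.

- We place polynomials on very sparse windows. On any sample, one term of an expansion can then select only $d+1$ windows freely.
- Each element of $Z_\nu$ is divided among $2^\nu$ windows, and can be recovered with $C2^\nu$ terms.
- Generic masks are added, so that certain sign matrices remain unattainable under small changes of the masks.
- Shares which an expansion cannot recover are absorbed into such a change. Only the recoverable polynomials have to be counted, and they account for $Cn^a$ bits.

## III. Dictionaries of Minimal Pseudodimension

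*Theorem 3.1:* Let $1\le\ell\le d$, and let $a>1$ satisfy $a(d-\ell)\le d$. Let $\sigma$ be a spline on $\mathbb R^\ell$ which is polynomial near the origin, let $s\geq1$ be an integer, and let $\varepsilon>0$. There is $\psi\in C^s(\mathbb R^\ell)$, supported in $[0,\varepsilon]^\ell$ and with $\|\psi\|_{C^s}<\varepsilon$, such that $\phi=\sigma+\psi$ satisfies

$$\boxed{\operatorname{Pdim}(H_n^\ell(\phi))\asymp n^a,\qquad \operatorname{dist}(W_p^{r,d},H_n^\ell(\phi),L_q)\asymp n^{-ar/d}}$$

for all integers $r\ge1$ and all $1\le q\le p\le\infty$.

By Lemma 2.2, the condition $a(d-\ell)\le d$ is necessary. For $\ell=1$ and $d\geq2$, take a monotone $C^s$ spline sigmoid $\sigma$ with $\sigma'(0)>0$, a small $\varepsilon$, and $a=d/(d-1)$. This gives the sigmoid described in the abstract.

### A. Lacunary Windows

Set $\beta_e=R^{-2^e}$ for $e=1,2,\ldots$. Here $R>16(d+1)^2$ is so large that $4\beta_1\le\varepsilon$ and $\sigma$ equals a polynomial $\sigma_0$ on $[-4\beta_1,4\beta_1]^\ell$. We call $[\beta_e,4\beta_e]$ *window* $e$. Fix a $C^s$ spline $\chi$ which equals one on $[2,3]^\ell$ and vanishes outside $[1,4]^\ell$. We shall take

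$$\psi(t)=\sum_{e\ge1}\delta_e\,(\chi P_e)(t/\beta_e),\tag{1}$$

where the $P_e$ are polynomials. Once they are chosen, sufficiently small $\delta_e>0$ make the series converge in $C^s$ with norm below $\varepsilon$. Nothing else is required of the $\delta_e$. The $e$th term vanishes unless the first coordinate of $t$ lies in window $e$.

Fix $x_1,\ldots,x_m\in\mathbb R^d$. For an affine function $L:\mathbb R^d\to\mathbb R$, let $e_L(i)$ be the window containing $L(x_i)$, or $0$ if there is none. A *template* is a sequence of length $m$ whose entries are nonnegative integers or symbols $\star_1,\ldots,\star_{d+1}$. We say that $L$ *fits* the template if $e_L$ results from it by substituting one positive integer for each symbol.

*Lemma 3.1:* For any $m$ points there are at most $(2m)^C$ templates such that every affine $L$ fits one of them.

*Proof:* Let $\tilde x_i=(x_i,1)$ and $J=\{i:L(x_i)>0\}$. Indices outside $J$ receive the entry $0$. Among the vectors $\tilde x_i/L(x_i)$, $i\in J$, choose a basis of their span with maximal volume. Let its indices be $i_\kappa$, $1\le\kappa\le D\le d+1$, and write $\tilde x_i=\sum_\kappa\zeta_{i\kappa}\tilde x_{i_\kappa}$ for $i\in J$. Cramer's rule gives $|\zeta_{i\kappa}|L(x_{i_\kappa})\le L(x_i)$.

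Put $i$ in $J_\kappa$ if $\kappa$ is the first index maximizing $|\zeta_{i\kappa}|L(x_{i_\kappa})$, and set $w_i=|\zeta_{i\kappa}|>0$. Then

$$w_iL(x_{i_\kappa})\le L(x_i)\le(d+1)w_iL(x_{i_\kappa}),\qquad i\in J_\kappa.\tag{2}$$

By Lemma 2.3, applied to linear functions of the coefficients of $L$, there are at most $(2m)^C$ possibilities for $J$, the basis, and the partition. Fix these data, which determine the $w_i$, and consider one $J_\kappa$.

Suppose the values $L(x_i)$, $i\in J_\kappa$, meet at most one window. Enter $\star_\kappa$ at the indices which meet it and $0$ at the others. The former are described by $\beta\le L(x_i)\le4\beta$ for a real $\beta$, so there are at most $(2m)^C$ outcomes.

Otherwise two indices $i,i'\in J_\kappa$ meet windows $e\ne e'$. By (2), $\beta_e/\beta_{e'}$ is within a factor $4(d+1)$ of $w_i/w_{i'}$. The integers $2^{e'}-2^e$, $e\neq e'$, are distinct and $R>16(d+1)^2$, so $(i,i')$ determines $(e,e')$. If $i''\in J_\kappa$ meets window $e''$, then $\beta_{e''}$ is within a factor $4(d+1)$ of $\beta_ew_{i''}/w_i$. Thus each index has at most one candidate window, and two linear inequalities in $L$ decide whether it is met. In this case $e_L$ itself has at most $(2m)^C$ restrictions to $J_\kappa$.

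Multiplying these bounds over $\kappa$ completes the proof. □

### B. Shares and the Approximation Error

For $\nu\ge1$ put

$$M_\nu=2^\nu,\qquad K_\nu=\lfloor(M_\nu/2)^{a/d}\rfloor-1.$$

Let $Z_\nu=\{f_{\nu,z}:1\le z\le|Z_\nu|\}$ be given by Lemma 2.5. Then

$$\log_2(|Z_\nu|+1)\le CM_\nu^a.\tag{3}$$

*Lemma 3.2:* There are affine maps $L_{\nu,\mu}:\mathbb R^d\to\mathbb R^\ell$, $1\le\mu\le M_\nu$, taking $I^d$ into $[2,3]^\ell$, with the following property. For any set of $M_\nu/2$ indices $\mu$, the functions $P\circ L_{\nu,\mu}$, $P\in\mathcal P^\ell_{K_\nu}$, span $\mathcal P^d_{K_\nu}$.

*Proof:* Consider the maps

$$x\mapsto(x_1,\ldots,x_{\ell-1},\ x_\ell+w_1x_{\ell+1}+\cdots+w_{d-\ell}x_d),\qquad w\in\{0,\ldots,K_\nu\}^{d-\ell}.$$

Their number is at most $M_\nu/2$, because $a(d-\ell)\le d$. Composing them with monomials and interpolating in $w$ yields every monomial in $\mathcal P^d_{K_\nu}$. Spanning means that some minor does not vanish, so it holds for a dense open set of $(M_\nu/2)$-tuples of linear maps. Choose an $M_\nu$-tuple with all subtuples of this size in that set. Then scale and translate the maps, which leaves the spans unchanged. □

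Define the linear space

$$\mathcal N_\nu=\Big\{(\Gamma_\mu)_{\mu\le M_\nu}:\ \Gamma_\mu\in\mathcal P^\ell_{K_\nu},\ \sum_\mu\Gamma_\mu\circ L_{\nu,\mu}=0\Big\}.$$

By Lemma 3.2, *any $M_\nu/2$ coordinates of an element of $\mathcal N_\nu$ can be prescribed arbitrarily.*

Identify the windows bijectively with the triples $e=(\nu,z,\mu)$, where $\nu\geq1$, $0\le z\le|Z_\nu|$, and $1\le\mu\le M_\nu$. We call $\nu$ the *stage* of $e$ and $(\nu,z)$ its *group*. In the expression $1/e$, the letter $e$ still denotes the number of the window. Choose *shares* $\pi_e\in\mathcal P_{K_\nu}^\ell$, with $\pi_e=0$ for $z=0$, such that

$$\sum_\mu\pi_{(\nu,z,\mu)}\circ L_{\nu,\mu}=f_{\nu,z},\qquad z\ge1.$$

We next introduce the masks. Fix $\theta>0$ so small that

$$5d\theta\le1,\qquad \alpha:=1+2a\theta<\min(a,2).$$

With each *level* $j\ge1$ we associate

$$n=2^j,\qquad Q=\lceil n^\alpha\rceil,\qquad N=n^5\ge nQ^2.$$

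At level $j$, a stage $\nu$ is *old* if $\nu\le\theta j$, *current* if $\theta j<\nu\le j/\theta$, and *future* otherwise. The same words apply to its groups and windows.

A *mask* at level $j$ is a tuple $v=(F,(G_\nu)_{\nu\text{ current}})$ of the following kind.

- $F(u,\tau)$ is a polynomial on $\mathbb R^\ell\times\mathbb R$ of degree less than $N$ in each variable.
- $G_\nu:\mathbb R\to\mathcal N_\nu$ is a polynomial map of degree at most $N$, with $G_\nu(0)=0$.

These masks form a finite-dimensional space $V_j$, on which we fix a norm. A mask assigns to window $e=(\nu,z,\mu)$ the polynomial

$$v[e]=\begin{cases}0,&e\text{ old},\\ G_\nu(z)_\mu,&e\text{ current},\\ F(\cdot,1/e),&e\text{ future}.\end{cases}$$

Given masks $v_j=(F_j,(G_{j,\nu}))\in V_j$ and numbers $\lambda_\nu>0$, we use in (1) the polynomials

$$P_e=\sum_jv_j[e]+\lambda_\nu\pi_e=F^{(\nu)}(\cdot,1/e)+\sum_jG_{j,\nu}(z)_\mu+\lambda_\nu\pi_e.\tag{4}$$

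Here $F^{(\nu)}=\sum_{j<\theta\nu}F_j$, and $G_{j,\nu}=0$ unless $\nu$ is current at level $j$. All these sums are finite. In each variable, $F^{(\nu)}$ has degree less than $2^{5\theta\nu}\le M_\nu^{1/d}$. Consequently

$$\deg P_e\le\ell M_\nu^{a/d}.\tag{5}$$

*Lemma 3.3:* For any choice of the masks and of the positive numbers $\lambda_\nu$,

$$\operatorname{dist}(W_p^{r,d},H_n^\ell(\phi),L_q)\le Cn^{-ar/d}.$$

*Proof:* Fix $\nu$ and $z\ge1$, and write $L_\mu=L_{\nu,\mu}$ and $e_\mu=(\nu,z,\mu)$. For every window $e$ and $x\in I^d$ we have $\psi(\beta_eL_\mu x)=\delta_eP_e(L_\mu x)$. By (4) and the definition of $\mathcal N_\nu$,

$$\lambda_\nu f_{\nu,z}(x)=\sum_\mu P_{e_\mu}(L_\mu x)-\sum_\mu F^{(\nu)}(L_\mu x,1/e_\mu).$$

The $M_\nu$ windows $e$ of group $(\nu,0)$ carry $P_e=F^{(\nu)}(\cdot,1/e)$. Lagrange interpolation in $\tau$ shows that the last sum lies in the span of the functions $P_e\circ L_\mu$ with $e$ in that group. These are polynomials of degree at most $\ell M_\nu^{1/d}$ in $d$ variables, so $CM_\nu$ of them suffice. Hence, on $I^d$, $f_{\nu,z}$ is a linear combination of $CM_\nu$ functions

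$$\psi(\beta_eL_\mu x)=\phi(\beta_eL_\mu x)-\sigma_0(\beta_eL_\mu x).$$

The functions $\sigma_0(Ax+b)$ span a space of bounded dimension. Since they depend polynomially on $(A,b)$, any nonempty open set of parameters gives the same span. Take the parameters which map $I^d$ into $(-\beta_1,0)^\ell$, where $\sigma_0=\phi$. Thus $C$ further terms remove the contribution of $\sigma_0$.

We have shown that $\mathbb RZ_\nu\subset H^\ell_{CM_\nu}(\phi)$ on $I^d$. The claim follows from Lemma 2.5, since $K_\nu\asymp M_\nu^{a/d}$ for large $\nu$. □

### C. Choice of the Masks

Suppose $v_1,\ldots,v_{j-1}$ have been chosen, and let $v=(F,(G_\nu))\in V_j$. A *model* is a function

$$t\mapsto\sigma(t)+\delta\,(\chi P)(\gamma t),$$

where $P$ has one of the following finitely many *types*.

- The old type: $P$ is any polynomial of degree at most $\ell n^{a\theta/d}$.
- The future type: $P=\sum_{j'<j}F_{j'}(\cdot,\tau)+F(\cdot,\tau)$.
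- The type $(\nu,\mu,\pi)$, where $\nu$ is current, $\mu\le M_\nu$, and $\pi$ is zero or a share of stage $\nu$:
$$P=F^{(\nu)}(\cdot,\tau)+\sum_{j'<j}G_{j',\nu}(z)_\mu+G_\nu(z)_\mu+\lambda\pi.$$

For current $\nu$, the polynomial $F^{(\nu)}$ involves only masks already chosen. The *parameter vector* $\xi$ of a model consists of the real numbers $\delta,\gamma,\tau,z,\lambda$ and the coefficients needed for the old type. It has at most $Cn^{a\theta}$ coordinates.

A *scheme* assigns a type and a label in $\{0,\ldots,d+1\}$ to each pair $(i,k)$ with $i\le Q$ and $k\le n$. We say that $v$ *realizes* a matrix $S\in\{-1,1\}^{Q\times Q}$ in this scheme if

$$S_{\rho i}=\operatorname{sgn}\Big(\sum_{k=1}^nc_{\rho k}\,g_{\rho ik}(A_{\rho k}x_i+b_{\rho k})-y_i\Big),\qquad \rho,i\le Q,\tag{6}$$

for some values of the unknowns $x_i,y_i,\xi_{ik}$ and $c_{\rho k},A_{\rho k},b_{\rho k},\xi_{\rho k\kappa}$. Here $g_{\rho ik}$ is the model of the type assigned to $(i,k)$. Its parameter vector is $\xi_{ik}$ if the label is $0$, and $\xi_{\rho k\kappa}$ if the label is $\kappa\ge1$. Thus each unknown belongs to a whole row or a whole column of $S$.

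*Lemma 3.4:* There is $j_0$, independent of the earlier masks, with the following property. For $j\ge j_0$ and all $v_j$ in a dense subset of $V_j$, there is $\eta_j>0$ such that every scheme has a matrix which is realized by no $v$ with $\|v-v_j\|<\eta_j$.

*Proof:* Fix $v$ and a scheme. There are $W\le CQn^{1+a\theta}$ real unknowns in (6). The pieces of $\sigma$ and $\chi$ which are used are determined by the signs of $CnQ^2$ polynomials of degree at most three. Once the pieces are fixed, the $Q^2$ expressions in (6) are polynomials of degree at most $n^C$. Two applications of Lemma 2.3 show that at most $n^{CW}$ matrices are realized. Since $Q\ge n^{1+2a\theta}$, this is less than $2^{Q^2}$ for $j\ge j_0$.

For each scheme and matrix, the masks realizing that matrix form a semialgebraic subset of $V_j$, by the Tarski–Seidenberg theorem. The boundary of a semialgebraic set is closed and nowhere dense [5, Ch. 2]. Take $v_j$ outside these finitely many boundaries. In each scheme, all masks in some ball about $v_j$ then realize the same matrices as $v_j$. □

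For $j<j_0$ we put $\eta_j=1$. The next lemma absorbs the later masks and the inaccessible shares into a small change of $v_j$.

*Lemma 3.5:* The masks can be chosen as in Lemma 3.4, together with numbers $\lambda_\nu>0$, so that the following holds at every level $j$.

Let $E$ be a set of at most $N$ pairs $(e,u)$, with $e$ current or future and $u\in[1,4]^\ell$. Let some of the current groups be declared *open*. Suppose that every other current group $(\nu,z)$ has at most $M_\nu/2$ of its windows occurring in $E$. Then there is $w\in V_j$ with $\|w\|<\eta_j$ such that, for all $(e,u)\in E$,

$$P_e(u)=\sum_{j'<j}v_{j'}[e](u)+(v_j+w)[e](u)+\begin{cases}\lambda_\nu\pi_e(u),&e\text{ in an open group},\\0,&\text{otherwise}.\end{cases}\tag{7}$$

*Proof:* We use two interpolation facts.

First, a smooth function $\Psi$ on $[1,4]^\ell\times[0,1]$ can be interpolated at any $N$ points by a polynomial of degree less than $N$ in each variable, with coefficients bounded by $C(N)\|\Psi\|_{C^{(\ell+1)N}}$. The bound does not depend on the points. Indeed, one applies Newton's formula in each variable and bounds the divided differences by derivatives.

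Second, values in $\mathcal N_\nu$ prescribed at up to $N$ of the integers $1,\ldots,|Z_\nu|$ are interpolated by an admissible $G_\nu$. There are finitely many such node sets, so the interpolation operators are bounded in terms of $j$ and $\nu$.

Fix smooth functions $\omega_e$ with $\omega_e(1/e)=1$ and $\omega_e(1/e')=0$ for $e'\neq e$. By (4), $w$ must reproduce three kinds of contributions on $E$.

*1) A later mask $v_{j'}$, $j'>j$.* For every $e$ we have $v_{j'}[e](u)=\Psi(u,1/e)$, where

$$\Psi(u,\tau)=F_{j'}(u,\tau)+\sum_e\omega_e(\tau)\big(v_{j'}[e](u)-F_{j'}(u,1/e)\big).$$

Only the finitely many windows which are not future at level $j'$ contribute to the sum. Hence $\Psi$ is smooth and depends linearly on $v_{j'}$. The first fact handles the windows which are future at level $j$. On those which are current at level $j$, the contribution is $G_{j',\nu}(z)_\mu$, and the second fact applies. So $v_{j'}$ is reproduced by an element of $V_j$ of norm at most $B_{j,j'}\|v_{j'}\|$.

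*2) The shares of a future stage $\nu$.* Apply the first fact to $\lambda_\nu\sum_e\omega_e(\tau)\pi_e(u)$, the sum running over that stage.

*3) The shares of the non-open groups of a current stage $\nu$.* For each such group with $z\geq1$, some element of $\mathcal N_\nu$ agrees with $(\pi_{(\nu,z,\mu)})_\mu$ on the at most $M_\nu/2$ windows occurring in $E$. Fix one for each group and each set of windows. Use the second fact to prescribe $\lambda_\nu$ times this element at the non-open groups occurring in $E$, and zero at the open ones occurring in $E$.

In cases 2) and 3) the resulting element has norm at most $B'_{j,\nu}\lambda_\nu$. The constants $B_{j,j'}$ and $B'_{j,\nu}$ do not depend on $E$, the open groups, the masks, or the $\lambda_\nu$.

Now choose the masks successively, using the density in Lemma 3.4, so that

$$B_{j,j'}\|v_{j'}\|\le2^{-j'}\eta_j/3\qquad(j<j').$$

The schemes do not involve the $\lambda_\nu$. We may therefore choose these afterwards, with $B'_{j,\nu}\lambda_\nu\le2^{-\nu}\eta_j/3$ for the finitely many $j<\nu/\theta$. The sum of all the reproducing elements converges in $V_j$, has norm less than $\eta_j$, and satisfies (7). □

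This completes the definition of $\phi$.

### D. The Pseudodimension

*Lemma 3.6:* $\operatorname{Pdim}(H_n^\ell(\phi))\le Cn^a$.

*Proof:* By monotonicity we may assume $n=2^j$ with $j\ge j_0$. Suppose all sign vectors occur for $(x_i,y_i)_{i\le m}$, and select one expansion for each. We thin out this family of $2^m$ expansions in four steps. Put $n'=(d+1)n$.

*Step 1.* Apply Lemma 3.1 to the first coordinate of $A_kx+b_k$ for each $k$. Retaining a fraction at least $(2m)^{-Cn}$ of the family, we may assume that the $k$th term always fits the same template $T_k$.

Call the windows written explicitly in these templates *fixed*. Let $X$ be the set of current groups containing a fixed window, so that $|X|\le mn$. Each expansion also has a window $e_{k\kappa}$ at each of the $n'$ *positions* $(k,\kappa)$, namely the one substituted for $\star_\kappa$ in $T_k$. Unused symbols receive window $1$.

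*Step 2.* For each position, record whether its window is old, future, or current. In the last case record also $\nu$ and $\mu$. Partition the current positions into *classes* by equality of their groups, and record the partition. For each class, record whether its group belongs to $X$, and if so, record the group.

Since $\mu\le n^{1/\theta}$ for current windows, there are at most $(2mn)^{Cn}$ records. Retain the expansions with the most frequent one.

*Step 3.* Call a class of stage $\nu$ *large* if it has more than $M_\nu/2$ positions. Record the group of every large class, and again retain the most frequent record. The sum of $M_\nu$ over the large classes is at most $2n'$. By (3) and $a>1$, the logarithm of the number of records is at most

$$C\sum_{\text{large classes}}M_\nu^a\le C(2n')^a.$$

Declare a group open if it belongs to $X$ or is the group of a large class. The open groups are now common to all retained expansions. Distinct classes of one expansion have distinct groups. Hence each class either has the same open group in all expansions, or has a non-open group in all of them.

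*Step 4.* If there are any classes, color each current group independently with a uniformly random class. Retain an expansion if the group of each class is colored by that class. A given expansion survives with probability at least $(n')^{-n'}$, so some coloring retains at least this fraction. Fix such a coloring.

A non-open current group contains no fixed window. Over the entire remaining family it can now occur only through one class, which is not large, and the indices $\mu$ in that class were fixed in Step 2. Thus *at most $M_\nu/2$ of its windows occur in the whole family.*

At least $2^{m-Cn^a}(2mn)^{-Cn}$ expansions remain. We claim that their number is at most $(m+1)^Q$. Otherwise, by Lemma 2.4, they take all sign vectors on $Q$ of the points, say the first $Q$.

Define a scheme as follows. Give $(i,k)$ the label $\kappa$ if $T_k(i)=\star_\kappa$, and the label $0$ otherwise. If $T_k(i)=0$, assign the old type, to be used with $\delta=0$. Otherwise assign the old type, the future type, or the type $(\nu,\mu,\pi)$, according to the window $e$ which is met. In the last case take $\pi=\pi_e$ if the group of $e$ is open, and $\pi=0$ if not. By Steps 1–3, this scheme is the same for all remaining expansions.

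Let $S$ be the matrix excluded for this scheme by Lemma 3.4. Choose $Q$ expansions whose sign vectors on the first $Q$ points are the rows of $S$. They evaluate $\phi$ at no more than $nQ^2\le N$ points $t$. Let $E$ consist of the pairs $(e,t/\beta_e)$ for which $e$ is not old and $t/\beta_e\in[1,4]^\ell$. By Step 4, Lemma 3.5 applies and gives $w$ with $\|w\|<\eta_j$.

Associate with window $e=(\nu,z,\mu)$ the parameters

$$(\delta,\gamma,\tau,z,\lambda)=(\delta_e,\ 1/\beta_e,\ 1/e,\ z,\ \lambda_\nu).$$

If $e$ is old, include the coefficients of $P_e$, as (5) permits. The window depends only on $(i,k)$ when the label is $0$, and only on $(\rho,k,\kappa)$ when it is $\kappa\geq1$. These are therefore admissible values of the unknowns in (6). By (1) and (7), the models for the mask $v_j+w$ agree with $\phi$ at the corresponding evaluation points. Thus $v_j+w$ realizes $S$, a contradiction.

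The claim gives

$$m\le Cn^a+Cn\log_2(2mn)+Q\log_2(m+1)\le Cn^a+Cn^\alpha m^{1-\alpha/a}.$$

Since $\alpha<a$, Young's inequality yields $m\le Cn^a$. □

*Proof of Theorem 3.1:* Lemmas 3.3 and 3.6 are the two upper bounds. Together with Lemma 2.1 they give

$$cn^{-ar/d}\le c'\operatorname{Pdim}(H_n^\ell(\phi))^{-r/d}\le\operatorname{dist}(W_p^{r,d},H_n^\ell(\phi),L_q)\le Cn^{-ar/d},$$

which contains both lower bounds. □

## IV. Estimation and the Size of the Coefficients

Theorem 3.1 has a direct statistical consequence. Consider $T$ independent observations with bounded responses, an arbitrary input distribution on $I^d$, and a regression function in $W_\infty^{r,d}$. Minimize the empirical squared error over the whole of $H_n^\ell(\phi)$, to within $1/T$, and truncate the result at the bound on the responses. By [8, Theorem 11.5], the expected excess risk is at most a constant times the squared approximation error plus $\operatorname{Pdim}(H_n^\ell(\phi))\log T/T$. Here this is

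$$C\big(n^{-2ar/d}+n^a\log T/T\big).$$

Choosing $n^a\asymp(T/\log T)^{d/(2r+d)}$ gives $C(\log T/T)^{2r/(2r+d)}$, the minimax rate up to a logarithm. For $\ell=1$ and $a=d/(d-1)$, this requires only about $(T/\log T)^{(d-1)/(2r+d)}$ units, with no constraint on their parameters. For $\ell=d$, an arbitrarily small power of $T$ suffices.

The construction is not a numerical method, because its outer coefficients are very large. A standard entropy comparison shows that large coefficients are necessary. If $\phi$ is bounded and $\operatorname{Pdim}(H_1^\ell(\phi))<\infty$, the dictionary has polynomial covering numbers in $L_1$ [3, Ch. 18]. The $n$-term expansions with $\sum|c_k|\le B$ then have $\delta$-entropy at most $Cn\log(2+Bn/\delta)$, whereas the Sobolev ball has $\delta$-entropy of order $\delta^{-d/r}$. An error of order $n^{-ar/d}$ therefore forces $\log B\ge cn^{a-1}$ for large $n$.

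Finally, the smoothness of $\phi$ is finite because the cutoff $\chi$ must be piecewise polynomial in Lemma 3.4. We do not know whether the same pair of orders can be attained by an analytic function.
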